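# How Much of the Ideal Risk Reduction of the Semiparametric Ridge Estimator Is Feasible?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ridge estimators with one tuning parameter per coefficient are usually judged against an ideal tuning that depends on the unknown coefficients. Suppose the ideal tuning saves at least a fraction $g$ of the predictive risk of least squares. We ask what fraction a feasible estimator can be guaranteed to save, in the normal linear model with known error variance and a number of regressors tending to infinity. For the semiparametric ridge estimator of Ullah, Wan, Wang, Zhang and Zou, in the worst case over moment matrices with condition number at most $\kappa$, the answer is $\min\{1,g^2/(\kappa(1-g)^2)\}$ up to absolute constants. This holds for all $0<g<1$ and $\kappa\ge1$. For the generalized ridge estimator the answer does not depend on the design and is asymptotic to $4g^2/\pi^2$ as $g\to0$. For selection among sub-models of the original regressors, the worst case over all designs is of order $g^3$. Three examples are given.

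## 1 Introduction

The case for ridge regression rests on the fact that suitable biasing factors give a smaller risk than ordinary least squares (OLS). The generalized ridge regression (GRR) estimator of Hoerl and Kennard (1970) has one such factor for each principal component. Ullah, Wan, Wang, Zhang and Zou (2014) obtained a semiparametric (SP) estimator with one factor for each original regressor, determined by a kernel window-width. They showed that the GRR estimator is an average of principal component sub-models. They also showed that window-widths chosen by the Mallows criterion are asymptotically as good as the best ones in a given set.

That optimality result keeps the number $q$ of regressors fixed and requires the smallest predictive risk in the set to diverge. The predictive risk of OLS is the constant $q\sigma^2$. The result therefore covers only sets in which every SP estimator is eventually worse than OLS. It leaves open what can be achieved when the best window-widths improve on OLS.

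Another line of work compares feasible and ideal risks through ratios or additive remainders. Donoho and Johnstone (1994a) and Foster and George (1994) found the ratio $2\log q$ for variable selection. Peng (2025) found the same limit for all-subset averaging in orthogonal designs, and hence for the GRR benchmark. These ratios do not guarantee any improvement on OLS when the ideal risk is a fixed fraction of the OLS risk. The remainder in the mixing bound of Leung and Barron (2006) likewise exceeds the ideal saving when that saving is a small fraction. Cui and Yang (2026) study the ideal gain of averaging over selection. Under orthogonality and regularity conditions, they attain the ideal risk of a fitting subsample.

Our objective is to determine the improvement on OLS itself. We assume normal errors with known variance and use predictive risk. If the ideal estimator in a class saves at least a fraction $g$ of the OLS risk, the largest saving that can be guaranteed as $q\to\infty$ is as follows.

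| Class | Designs (worst case) | Feasible saving |
|---|---|---|
| SP | condition number of $X'X$ at most $\kappa$ | of order $\min\{1,\ g^2/(\kappa(1-g)^2)\}$ |
| GRR | any design | $(4/\pi^2+o(1))g^2$ as $g\to0$ |
| Sub-model selection | all designs | of order $g^3$ |

The impossibility statements apply to all estimators, including every rule for choosing window-widths or weights. Thus the optimality property cannot be extended uniformly to the region where the SP estimator improves on OLS. For fixed $g$, the guaranteed share of its ideal improvement vanishes at the exact rate $1/\kappa$. The matching estimators are explicit. They use the value of $g$ and need not be of ridge form.

We use the risk identity of Stein (1981), the multiple shrinkage idea of George (1986), and the representation of ridge estimators in Leamer and Chamberlain (1976). The passage from independent priors to minimax bounds follows Donoho and Johnstone (1994b). In the orthogonal case the exponent 2 is to be expected from their analysis of soft thresholding, and our contribution there is the constant.

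Section 2 defines the savings and collects some risk formulae. Section 3 treats the SP estimator, and Section 4 the GRR estimator and sub-model selection. Section 5 gives examples, and Section 6 concludes.

## 2 Ideal and Feasible Savings over Least Squares

Consider the model $Y=X\beta+U$, where $X$ is a fixed $n\times q$ matrix of rank $q$ and $U\sim N(0,\sigma^2I_n)$. Throughout, $\sigma$ is known and is set to 1. Let $A=X'X$ have eigenvalues $\lambda_j$, and let $\Omega=A^{-1}$ have diagonal elements $\omega_j$. The condition number is $\max_j\lambda_j/\min_j\lambda_j$. We write $\mu=X\beta$, $\iota$ for a vector of ones, and $e_j$ for the unit vectors. The letters $c$ and $C$ denote positive absolute constants, which we have not optimized.

The predictive risk and the saving of an estimator $b$ are

$$R(b,\beta)=E\|X(b-\beta)\|^2,\qquad S(b,\beta)=1-R(b,\beta)/q. \tag{1}$$

The OLS estimator $\hat\beta$ has saving zero. We consider three classes of estimators with nonrandom tuning.

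- **SP:** $(A+D)^{-1}X'Y$, where $D=\mathrm{diag}(d_1,\dots,d_q)\ge0$. Here $d_j=nh_j^2\mu_2$, with $h_j$ a window-width and $\mu_2$ the second moment of the kernel.
- **GRR:** $(A+\Gamma K\Gamma')^{-1}X'Y$, where $K\ge0$ is diagonal and $\Gamma$ is a fixed orthogonal matrix of eigenvectors of $A$.
- **MS (model selection):** OLS on a subset $T$ of the original regressors. Its projection matrix is $P_T$.

The *ideal saving* $G_{\mathcal C}(\beta)$ is the supremum of $S(b,\beta)$ over the class $\mathcal C$. For $0<g<1$, the *feasible saving* is

$$\Psi_{\mathcal C}(X,g)=\sup_b\ \inf_{\beta:\,G_{\mathcal C}(\beta)\ge g}S(b,\beta), \tag{2}$$

where $b$ ranges over all estimators. If some estimator had risk at most $1+o(1)$ times the ideal risk uniformly on this set, then $\Psi_{\mathcal C}\ge g-o(1)$.

Put $z=A^{1/2}\hat\beta$ and $\theta=A^{1/2}\beta$. Then $z\sim N(\theta,I_q)$ is sufficient, and the loss is squared error in $\theta$. The sub-model $T$ has risk $|T|+\|Q_T\theta\|^2$, where $Q_T$ is an orthogonal projection of rank $q-|T|$ and $\|Q_T\theta\|=\|(I-P_T)\mu\|$. For bounded Lipschitz $f$, Stein's identity gives

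$$R(\hat\beta-f(\hat\beta),\beta)=q-2E\,\mathrm{div}f(\hat\beta)+E\,f(\hat\beta)'Af(\hat\beta). \tag{3}$$

### 2.1 Risk of the SP Estimator

Let $H(D)=A^{1/2}(A+D)^{-1}A^{1/2}$. The mean $m$ of the SP estimator is uniquely determined by the first two equations below, and its risk is $B+V$:

$$\beta=m+\Omega u,\qquad u=Dm,\qquad B=u'\Omega u,\qquad V=\mathrm{tr}\,H(D)^2. \tag{4}$$

Since $H(D)$ decreases in each $d_j$, so does $V$. Further,

$$\sum_j(1+d_j\omega_j)^{-2}\le V\le q-1+(1+d_1\omega_1)^{-2}. \tag{5}$$

**Proof of (5).** Let $W=D^{1/2}(A+D)^{-1}D^{1/2}$. The symmetric matrix $I-W$ has the same eigenvalues as $H(D)$, so $V\ge\sum_j(1-W_{jj})^2$. From $(A+D)^{-1}\le(A+d_je_je_j')^{-1}$ we get $W_{jj}\le d_j\omega_j/(1+d_j\omega_j)$. This proves the first inequality. The right side of (5) is the value of $V$ when $d_2,\dots,d_q$ are set to zero. ∎

We shall also use the representation of Leamer and Chamberlain (1976):

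$$P(D):=X(A+D)^{-1}X'=\sum_Tw_TP_T,\qquad w_T=\frac{\det(A_{TT})\prod_{j\notin T}d_j}{\det(A+D)}. \tag{6}$$

The weights sum to one by the expansion of $\det(A+D)$ in principal minors. Apply the same expansion to the moment matrix of $(X,y)$, with zero penalty on the extra column $y$. This gives $y'(I-P(D))y=\sum_Tw_T\,y'(I-P_T)y$ for every $y$, which is (6).

### 2.2 Bounds from Prior Distributions

Let $\beta$ have a Lipschitz prior density with finite Fisher information matrix $J$. By a standard argument (see Brown (1971) and Bickel (1981)), the average saving of any estimator satisfies

$$E\,S(b,\beta)\le \mathrm{tr}(\Omega J)/q. \tag{7}$$

Indeed, if $\ell$ is the prior score of $\theta$, integration by parts gives $E(\theta-z\mid z)=E(\ell\mid z)$. The Bayes risk is therefore $q-E\|E(\ell\mid z)\|^2\ge q-\mathrm{tr}(\Omega J)$.

Now let $\mathcal C$ be SP or MS. Suppose a model with $L$ regressors and moment matrix $A_0$ has such a prior with $E\,G_{\mathcal C}>g$. Let $X_q'X_q$ be block diagonal with $\lfloor q/L\rfloor$ copies of $A_0$, completed by diagonal elements equal to $(A_0)_{11}$. It has the same condition number as $A_0$, and

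$$\limsup_{q\to\infty}\Psi_{\mathcal C}(X_q,g)\le \mathrm{tr}(A_0^{-1}J)/L. \tag{8}$$

**Proof of (8).** Draw the blocks of $\beta$ independently from the prior and set the remaining coefficients to zero. Ideal risks add over blocks, so $\Pr(G_{\mathcal C}<g)\to0$ by the law of large numbers.

Take an estimator of $\theta$ with saving at least $s$ on $\{G_{\mathcal C}\ge g\}$. Project it onto the ball with center $z$ and radius $2\sqrt q$. If $\|z-\theta\|\le2\sqrt q$, the loss does not increase and is at most $16q$. Otherwise the loss is at most $4\|z-\theta\|^2$. The average risk of the projected estimator is thus at most

$$q(1-s)+16q\Pr(G_{\mathcal C}<g)+4E[\chi_q^2\,1(\chi_q^2>4q)]=q(1-s)+o(q).$$

By (7), applied to each block, it is at least $\lfloor q/L\rfloor\{L-\mathrm{tr}(A_0^{-1}J)\}$. The $o(q)$ term does not depend on the estimator, so (8) follows. ∎

## 3 Feasible Saving for the SP Estimator

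Let $\psi_q(g,\kappa)$ be the infimum of $\Psi_{SP}(X,g)$ over designs with $q$ regressors and condition number at most $\kappa$. Define

$$\varphi(g,\kappa)=\min\Big\{1,\ \frac{g^2}{\kappa(1-g)^2}\Big\}.$$

Our main result is that, in the model of Section 2, for all $0<g<1$ and $\kappa\ge1$,

$$c\,\varphi(g,\kappa)\ \le\ \inf_{q\ge16}\psi_q(g,\kappa)\ \le\ \limsup_{q\to\infty}\psi_q(g,\kappa)\ \le\ C\,\varphi(g,\kappa). \tag{9}$$

We establish two bounds in each direction and combine them at the end of the section.

### 3.1 Limits for All Estimators

By (4), the bias depends on $D$ only through $u$. The ideal window-widths can align $u$ with a direction in which $\Omega$ is small. They can do so over a set of coefficients too wide for a feasible estimator to benefit much from shrinkage.

Let $V_\tau=\sum_j\lambda_j^2/(\lambda_j+\tau)^2$. For every design and every $\tau>0$ with $V_\tau<(1-g)q$,

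$$\Psi_{SP}(X,g)\le\frac{4\pi^2\tau^2\,\mathrm{tr}(\Omega)\ \iota'\Omega\iota}{q\{(1-g)q-V_\tau\}}. \tag{10}$$

In particular, the equicorrelated design $A=I+(\kappa-1)\iota\iota'/q$, which has condition number $\kappa$, satisfies

$$\Psi_{SP}(X,g)\le\frac{36\pi^2}{\kappa(1-g)^2}\qquad\text{if }q\ge\frac3{1-g}. \tag{11}$$

For small $g$, designs made of correlated pairs give the stronger bound

$$\limsup_{q\to\infty}\psi_q(g,\kappa)\le\frac{(192g)^2}{\kappa}\qquad\text{if }g\le\frac1{48}. \tag{12}$$

**Proof of (10) and (11).** Define $\eta>0$ by $\eta^2\iota'\Omega\iota=(1-g)q-V_\tau$, and let $M=\eta/\tau$. Draw the $m_j$ independently from the density $(2/M)\sin^2(\pi x/M)$ on $(0,M)$, which is the prior of Bickel (1981). Set $\beta=m+\eta\Omega\iota$. Then $J=(4\pi^2/M^2)I$.

The choice $d_j=\eta/m_j\ge\tau$ solves (4) with $u=\eta\iota$. Its risk is at most $\eta^2\iota'\Omega\iota+V_\tau=(1-g)q$. Hence $G_{SP}\ge g$ with probability one, and (7) gives (10).

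For the equicorrelated design, $\mathrm{tr}\,\Omega\le q$ and $\iota'\Omega\iota=q/\kappa$. With $\tau^2=3/(1-g)$ we have $V_\tau\le1+q/\tau^2\le2(1-g)q/3$. Substitution in (10) gives (11). ∎

**Proof of (12).** Take $L=2$ and $A_0=I+(\kappa-1)\iota\iota'/2$, so that $\omega_1\ge1/2$. Put $u=(\sqrt\kappa/2)\iota$ and $\beta=m+A_0^{-1}u$, where $m\sim N(0,M^2I_2)$ and $M=\sqrt\kappa/(192g)$.

On the event $\{0<m_1\le\sqrt\kappa/4,\ m_2>0\}$ choose $d_j=u_j/m_j$. Then $B=1/2$ and $d_1\ge2$, so $V\le5/4$ by (5). Thus $G_{SP}\ge1/8$ on this event. A standard normal variable lies in $(0,x]$ with probability greater than $x/3$ for $0<x\le1$. Taking $x=48g$ shows that the event has probability greater than $8g$.

Since $G_{SP}\ge0$ everywhere, $E\,G_{SP}>g$. Now apply (8), with $\mathrm{tr}(A_0^{-1}J)/2\le M^{-2}$. ∎

### 3.2 Estimators Attaining the Limits

For every design with condition number at most $\kappa$,

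$$\Psi_{SP}(X,g)\ge\frac{g^2}{605\kappa}\qquad\text{for all }q\text{ and }g, \tag{13}$$

and

$$\Psi_{SP}(X,g)\ge\frac{c}{1+\kappa(1-g)^2}\qquad\text{if }q\ge16\text{ and }g>\frac{63}{64}. \tag{14}$$

Multiplying $X$ by a scalar does not change $\Psi_{SP}$. We therefore assume in this subsection that $I\le\Omega\le\kappa I$.

#### 3.2.1 Small and Moderate Ideal Savings

**Proof of (13).** Let $s_j=\max(\omega_j,\sqrt\kappa)$. We first bound the ideal saving by a sum over coefficients:

$$q\,G_{SP}(\beta)\le11\sum_j\frac1{2+\beta_j^2/s_j^2}. \tag{15}$$

Fix $D$ and put $v=\Omega u=\beta-m$. Then $B\ge\|u\|^2$ and $B=v'Av\ge\|v\|^2/\kappa$. By (5), $q-V-B\le\sum_jt_j$, where

$$t_j=\min(1,2d_j\omega_j)-\frac{u_j^2}2-\frac{v_j^2}{2\kappa}.$$

There are three cases.

- If $|\beta_j|\le3s_j$, we use $t_j\le1$.
- If $|v_j|\ge3\sqrt\kappa/2$, then $t_j<0$.
- Otherwise $|m_j|\ge|\beta_j|/2$, so $t_j\le2d_j\omega_j-d_j^2\beta_j^2/8\le8s_j^2/\beta_j^2$, with $\beta_j^2/s_j^2>9$.

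In each case $t_j\le11/(2+\beta_j^2/s_j^2)$, which proves (15).

We now shrink along $e_j$ or along $\Omega e_j$, according to the variance of $\hat\beta_j$. Define

$$f(b)=\sum_{j:\,\omega_j\le\sqrt\kappa}\arctan(b_j/s_j)\,\sqrt\kappa\,e_j+\sum_{j:\,\omega_j>\sqrt\kappa}\arctan(b_j/s_j)\,\Omega e_j .$$

In both sums the $j$-th direction has $j$-th coordinate $s_j$. Hence $\mathrm{div}f(b)=\sum_j(1+b_j^2/s_j^2)^{-1}$. Since $\omega_j\le\kappa\le s_j^2$, Jensen's inequality and (15) give $E\,\mathrm{div}f(\hat\beta)\ge q\,G_{SP}(\beta)/11$.

Using $A\le I$ for the first sum and $\Omega A\Omega\le\kappa I$ for the second, we have

$$f'Af\le2\kappa\sum_j\arctan^2(b_j/s_j)\le5\kappa q.$$

By (3), the estimator $\hat\beta-tf(\hat\beta)$ with $t>0$ has saving at least $2tG_{SP}(\beta)/11-5\kappa t^2$. The choice $t=g/(55\kappa)$ proves (13). ∎

#### 3.2.2 Large Ideal Savings

We need a bound for shrinkage toward many subspaces. Let $Q_1,\dots,Q_N$ be orthogonal projections of rank $k\ge5$, and let $\delta\ge0$. There is an estimator $b$ whose risk never exceeds $q$ and for which

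$$q-R(b,\beta)\ge\frac{(k-4)^2\,N^{-2/(k-2)}}{32(1+k+\delta)}\qquad\text{whenever }\min_i\|Q_i\theta\|^2\le\delta. \tag{16}$$

**Proof of (16).** Following George (1986), we add superharmonic functions, one for each subspace. Put

$$a=\frac k2-1,\qquad x_*=2(1+k+\delta),\qquad x^*=2x_*N^{1/a},\qquad \gamma=\frac{k-4}{4x^*}.$$

Define $F$ on $[1,\infty)$ by $F(x^*)=1$ and $F'/F=-w$, where

$$w(x)=\frac ax-\gamma\quad(x\le x^*),\qquad w(x)=\frac k{4x}\quad(x\ge x^*).$$

The function $w$ is positive, continuous and decreasing, so $F$ is decreasing and convex. Let $x_i=1+\|Q_iz\|^2$, and let $\nabla^2$ be the Laplacian in $z$. Almost everywhere,

$$\frac{\nabla^2F(x_i)}{F(x_i)}=\frac{2kF'+4(x_i-1)F''}{F}\le-2kw+4x_i(w^2-w').$$

For $x_i>x^*$ the right side is $-k(k-4)/(4x_i)\le0$. For $x_i<x^*$ it is

$$\gamma(8-2k+4\gamma x_i)\le-(k-4)\gamma.$$

Let $p(z)=\sum_iF(x_i)$, and estimate $\theta$ by $z+\nabla\log p(z)$. The correction is bounded and Lipschitz, because $w\le k/(2x)$ and $|w'|\le k/(2x^2)$. Stein's identity gives

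$$q-R=E\{-2\nabla^2p/p+\|\nabla\log p\|^2\}\ge2E(-\nabla^2p/p)\ge0.$$

Suppose $\|Q_i\theta\|^2\le\delta$. By Markov's inequality, $x_i\le x_*$ with probability at least $1/2$. On this event, since $\gamma x^*\le a/2$,

$$F(x_i)\ge(x^*/x_*)^ae^{-a/2}\ge N.$$

The terms of $p$ with $x_l\ge x^*$ total at most $N$. The other terms therefore make up at least half of $p$, and $-\nabla^2p/p\ge(k-4)\gamma/2$. Thus $q-R\ge(k-4)\gamma/2$, which is (16). ∎

**Proof of (14).** Suppose $G_{SP}(\beta)\ge g>63/64$. We use the link with model averaging to find a sub-model $T$ with

$$|T|=\lfloor q/2\rfloor,\qquad \|Q_T\theta\|^2\le q\{1+69\kappa(1-g)^2\}. \tag{17}$$

Take $r$ with $1-g<r\le1/64$, and $D$ with $B+V\le rq$. Let $T_0=\{j:\kappa d_j<1/(4\sqrt r)\}$. For $j\in T_0$ we have $1+d_j\omega_j\le3/(8\sqrt r)$, so (5) gives $|T_0|\le9q/64$.

Put $\tau=8\sqrt r\le1$. Define $\bar D$ by $\bar d_j=0$ on $T_0$ and $\bar d_j=\tau d_j$ elsewhere. The matrix $H(\bar D)-H(\tau D)$ lies between $0$ and $I$ and has rank at most $|T_0|$. Also, $H(\tau D)\le H(D)/\tau$ and $\mathrm{tr}\,H(D)\le\sqrt{qV}$. For the weights (6) belonging to $\bar D$, it follows that

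$$\sum_Tw_T|T|=\mathrm{tr}\,H(\bar D)\le\frac{9q}{64}+\frac q8=\frac{17q}{64}.$$

The same weights satisfy

$$\sum_Tw_T\|Q_T\theta\|^2=\mu'(I-P(\bar D))\mu=\min_b\{\|\mu-Xb\|^2+b'\bar Db\}.$$

Evaluate the last expression at $b=m$, the mean belonging to $D$. Since $\|u\|^2\le B$, it is at most

$$B+\tau\sum_{j\notin T_0}u_j^2/d_j\le B(1+32\kappa r)\le q(r+32\kappa r^2).$$

Sub-models with $|T|\le q/2$ have total weight at least $15/32$. One of them therefore has

$$\|Q_T\theta\|^2\le\tfrac{32}{15}\,q(r+32\kappa r^2)\le q(1+69\kappa r^2).$$

Enlarging $T$ cannot increase this bias. There are finitely many sub-models, so letting $r\downarrow1-g$ proves (17).

Now apply (16) to all $Q_T$ with $|T|=\lfloor q/2\rfloor$, taking $\delta$ from (17). Here $k=\lceil q/2\rceil\ge8$ and $N\le4^k$. Hence $N^{2/(k-2)}<41$, $(k-4)^2\ge q^2/16$ and $1+k\le q$. Dividing (16) by $q$ gives (14). ∎

**Proof of (9).** For the first inequality, use (13) when $1-g\ge1/64$ and (14) otherwise. For the last, use (12) when $g\le1/48$ and (11) otherwise, together with $\Psi_{SP}\le1$. ∎

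## 4 Feasible Savings for the GRR Estimator and Sub-Model Selection

### 4.1 The GRR Estimator

Replace $z$ and $\theta$ by $\Gamma'z$ and $\Gamma'\theta$. The GRR estimator multiplies $z_j$ by $\lambda_j/(\lambda_j+k_j)$, and optimizing these factors gives

$$G_{GRR}(\beta)=\frac1q\sum_j\frac1{1+\theta_j^2}.$$

For every design, this is the SP problem with $A=I$, so we write its feasible saving as $\Psi_{GRR}(q,g)$. For all $q$ and $g$,

$$\Psi_{GRR}(q,g)\ge g^2/\pi^2. \tag{18}$$

This saving is guaranteed by the rule $z_j-(2g/\pi^2)\arctan z_j$. Its shrinkage factors lie in $(0,1)$, so it is a feasible GRR estimator. It is optimal within a factor of about four for small $g$. Precisely, for each $\varepsilon>0$ and all sufficiently small $g$,

$$(1-\varepsilon)\frac{4g^2}{\pi^2}\le\inf_q\Psi_{GRR}(q,g)\le\limsup_{q\to\infty}\Psi_{GRR}(q,g)\le(1+\varepsilon)\frac{4g^2}{\pi^2}. \tag{19}$$

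**Proof of (18).** By Jensen's inequality, $2E(1+z_j^2)^{-1}\ge(1+\theta_j^2)^{-1}$. By (3), the rule $z_j-t\arctan z_j$ with $t>0$ saves at least $tG_{GRR}-\pi^2t^2/4$. Take $t=2g/\pi^2$. ∎

**Proof of (19).** The Laplace density $(t/2)e^{-t|\theta|}$ has Fisher information $t^2$. Under it,

$$E\frac1{1+\theta^2}=t\int_0^\infty\frac{e^{-tx}}{1+x^2}\,dx=\Big(\frac\pi2+o(1)\Big)t\qquad(t\to0).$$

The last inequality in (19) follows from (8) with $L=1$ and $t=2g\sqrt{1+\varepsilon}/\pi$.

For the first inequality, fix $\tau>0$ and define

$$\eta(x)=\int_0^\tau\frac{\sinh(\tau-y)}{\cosh\tau-1}\,e^{y^2/2}\,\frac{\sin xy}{y}\,dy.$$

Since $E\cos(yz_j)=e^{-y^2/2}\cos(y\theta_j)$, two integrations by parts give

$$E\eta'(z_j)=\frac{\cosh\tau-\cos\tau\theta_j}{(\cosh\tau-1)(1+\theta_j^2)}\ge\frac1{1+\theta_j^2}.$$

The middle expression is a known band-limited majorant of the Poisson kernel; see Carneiro, Chirre and Milinovich (2019).

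The function $\eta$ is Lipschitz. By Dirichlet's integral, $\eta(x)\to\pm(\pi/2)\coth(\tau/2)$ as $x\to\pm\infty$. Thus $E\eta^2(z_j)$ is bounded in $\theta_j$ and tends to the square of this limit as $|\theta_j|\to\infty$. For any $\ell>(\pi/2)\coth(\tau/2)$, there is consequently a constant $K_0$ with

$$E\eta^2(z_j)\le\ell^2+K_0/(1+\theta_j^2).$$

By (3), the rule $z_j-t\eta(z_j)$ with $t>0$ saves at least $(2t-K_0t^2)G_{GRR}-t^2\ell^2$. For $t=g/\ell^2$ and small $g$, this is at least $g^2/\ell^2-K_0g^3/\ell^4$ on $\{G_{GRR}\ge g\}$, for every $q$. By choosing $\tau$ large, $\ell$ can be taken arbitrarily close to $\pi/2$. ∎

### 4.2 Sub-Model Selection

Sub-model estimators are the limits of the SP estimator when each window-width is zero or infinite. For this smaller class, multicollinearity can cost one power of $g$ and no more. With the infimum taken over all full-rank designs with $q$ regressors, for every $0<g<1$,

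$$c\,g^3\le\liminf_{q\to\infty}\inf_X\Psi_{MS}(X,g)\le\limsup_{q\to\infty}\inf_X\Psi_{MS}(X,g)\le C\,g^3. \tag{20}$$

**Proof of (20).** Let $k_i=2^i\lceil gq\rceil$ for those $i\ge0$ with $k_i\le q$. Let $b_i$ be the estimator in (16) for all sub-models that omit $k_i$ regressors, with $\delta=2k_i$. Their number is $N\le(eq/k_i)^{k_i}$. Once $q$ exceeds a bound depending only on $g$,

$$N^{-2/(k_i-2)}\ge\Big(\frac{k_i}{eq}\Big)^2\Big(\frac ge\Big)^{4/(k_i-2)}\ge\frac12\Big(\frac{k_i}{eq}\Big)^2.$$

Thus $b_i$ never has a negative saving, and it saves at least $c\,8^ig^3$ if one of these sub-models has squared bias at most $2k_i$.

If $G_{MS}\ge g$, the best sub-model omits $k\ge gq$ regressors and has squared bias at most $k$. Choose $i$ with $k_i\le k<2k_i$ and restore $k-k_i$ regressors. The resulting sub-model meets the condition for $b_i$. Now average the $b_i$ with weights $2^{-i-1}$, giving the remaining weight to OLS. By convexity of the loss, this average saves at least $cg^3/2$.

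For the last inequality we may assume $g\le1/20$. Let $L=\lfloor1/(20g)\rfloor$ and $A_0^{-1}=I+L\iota\iota'$. Put $\beta_j=L^{3/2}(\xi+\zeta_j)$, where $\xi,\zeta_1,\dots,\zeta_L$ are independent standard normal variables. Then

$$\frac{\mathrm{tr}(A_0^{-1}J)}{L}=\frac1{L^4}\Big(L-1+\frac{1+L^2}{1+L}\Big)\le\frac2{L^3}\le2(40g)^3.$$

Omitting regressor $j$ lowers the risk by $1-\beta_j^2/(1+L)$. This is at least $3/4$ when $|\xi+\zeta_j|\le1/(2L)$. Given $\xi$ with $|\xi|\le1$, these $L$ events are independent. Each has probability at least $1/(8L)$, because the normal density at $3/2$ exceeds $1/8$. Therefore

$$E\,G_{MS}\ge\frac3{4L}(0.68)(1-e^{-1/8})>\frac1{20L}\ge g,$$

and (8) completes the proof. ∎

## 5 Examples

### 5.1 Equicorrelated Regressors

Let standardized regressors have a fixed common correlation $\rho\in(0,1)$, so that $\kappa=1+q\rho/(1-\rho)$. For fixed $g$, (11) and (13) show that $\Psi_{SP}$ is of exact order $1/q$. The ideal window-widths lower the risk by at least $gq$, but the reduction that an estimator can guarantee stays bounded as $q\to\infty$. On the same design, an ideal GRR saving of $g$ guarantees a feasible reduction of $g^2q/\pi^2$.

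### 5.2 Autoregressive Correlation

Let $A_{ij}=\rho^{|i-j|}$ with $1/2\le\rho<1$. The tridiagonal inverse satisfies $\mathrm{tr}\,\Omega\le q/(1-\rho)$ and $\iota'\Omega\iota\le q(1-\rho)+2$. The spectral density is

$$\frac{1-\rho^2}{(1-\rho)^2+4\rho\sin^2(x/2)}\le\frac{1-\rho}{\sin^2(x/2)},$$

and the condition number is at most $4/(1-\rho)^2$. With $\tau=t(1-\rho)$, Szegő's eigenvalue distribution theorem gives

$$\lim_{q\to\infty}V_\tau/q\le\frac1\pi\int_0^\pi\{1+t\sin^2(x/2)\}^{-2}dx.$$

Choose $t$, depending only on $g$, so that the right side is at most $(1-g)/2$. Then (13) and (10) yield

$$\frac{g^2(1-\rho)^2}{2420}\le\Psi_{SP}(X,g)\le\frac{8\pi^2t^2(1-\rho)^2}{1-g}+o(1)\qquad(q\to\infty).$$

For fixed $g$, this familiar design thus has the worst-case dependence on the condition number.

### 5.3 The Mallows and Hoerl–Kennard Rules

With known variance, the GRR estimator tuned by the Mallows criterion is $(1-z_j^{-2})_+z_j$. Its unbiased risk estimate per coordinate is $1+3/z_j^2$ for $|z_j|>1$ and $z_j^2-1$ otherwise. The first-step Hoerl–Kennard estimator is $z_j^3/(1+z_j^2)$, with unbiased risk estimate $1+(3z_j^2-2)/(1+z_j^2)^2$.

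Take $\theta_j^2=1/g-1$ for all $j$, so that the ideal saving is $g$. As $g\to0$, both rules have saving $-(3+o(1))g$. They lose about three times what the ideal estimator gains, whereas the arctangent rule saves at least $g^2/\pi^2$.

## 6 Conclusions

We have determined, up to absolute constants, how much of the ideal SP improvement on OLS can be guaranteed with many regressors and a bounded condition number. For $g\le1/2$, an ideal saving of $g$ guarantees a feasible saving of order $g^2/\kappa$, and in the worst case no more. The GRR and sub-model benchmarks have guarantees that do not depend on the condition number. Comparing ideal risks alone can therefore overstate what the SP estimator offers under multicollinearity.

The results concern predictive risk with normal errors, and they are worst-case statements over the coefficients. The impossibility bounds remain valid when the variance is unknown, while the attaining estimators assume it is known. We have not shown that the order in (9) can be attained by an SP estimator with data-based window-widths.
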